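\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{mathptmx}
\usepackage{cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Ni}{\mathcal{N}_i}
\newcommand{\Nb}{\bar{\mathcal{N}}_i}
\begin{document}

\title{{\LARGE \textbf{A Short Proof of Dwell-Time Unimodality in Receding Horizon Estimation of Scalar Target States}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the receding horizon control problems (RHCPs) by which Welikala and Cassandras steer mobile agents that estimate scalar target states on a network. Their main theorem states that, if every initial error covariance lies strictly between its observed and unobserved steady-state values, the RHCP objective of a departing agent is unimodal in its next dwell-time. We prove this theorem, under the same assumption, without solving the Riccati equation. The signs of the covariance dynamics alone show that the derivative of the objective has a strictly increasing numerator. The method also proves their second theorem, on the objective with two dwell-times restricted to the coordinate axes. Finally, two examples delimit these results: with stable targets the objective can decrease for all dwell-times, so that the optimum lies at the horizon bound, and the conjectured joint unimodality in two dwell-times can fail.
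\end{abstract}

\section{Introduction}
This paper concerns a team of mobile sensors (\emph{agents}) that travel on a graph in order to estimate the scalar stochastic states of its nodes (\emph{targets}). In the event-driven controller of Welikala and Cassandras \cite{WC}, an agent decides where to go and how long to dwell by solving a receding horizon control problem (RHCP). Its aim is to maximize the fraction of the locally accumulated error covariance that accrues under observation.

The main theorem of \cite{WC} is that, under an assumption on the initial covariances, the objective of a departing agent is unimodal in the next dwell-time. This is what allows the agent to find a global optimum by local search. The only proof we know is that of \cite[Th.~1]{WC}, and it rests on seven lemmas. The Riccati equation is linearized and solved in both sensing modes, and the solutions are integrated to obtain the objective in closed form. The limits of this expression are then computed. Lastly, its two constituents are differentiated twice, and the signs of the resulting coefficients are used to classify the stationary points.

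In contrast, the proof given here uses no formula for the covariances. The two constituents $a$ and $b$ of the objective $-a/(a+b)$ are integrals of covariances, and the dwell-time enters only as an upper limit of integration. Hence $a''$ and $b''$ are sums of right-hand sides of the Riccati equation, whose signs are fixed by the assumption. Moreover, $ab''-a''b$, which serves in \cite{WC} as a test at stationary points, is the derivative of the numerator $ab'-a'b$ of the objective's slope. That numerator is therefore monotone, and neither limits nor a classification of stationary points are needed.

The ingredients have the following origins. The decomposition into $a$ and $b$, the sign pattern $a''<0<b''$ and the invariant covariance intervals appear in \cite{WC}, where they are obtained from the closed forms. Pinto \emph{et al.} \cite[Lemma~1]{Pinto} show, for matrix covariances in periodic steady state, that the covariance falls under observation and rises otherwise. That a nonnegative concave function divided by a positive convex one has no non-global local maxima is a classical fact of fractional programming \cite{Mangasarian,Schaible}, and Lemma~\ref{Lm:Ratio} is a one-variable form of it. We prove everything that we use.

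Our contributions, all for scalar states under Assumption~\ref{As:Initial}, are three. First, we give the short proof of \cite[Th.~1]{WC}, which consists of Lemmas~\ref{Lm:Signs} and~\ref{Lm:Ratio} and equation \eqref{Eq:Second}. Second, we obtain \cite[Th.~2]{WC} in the same way, and extend one half of it from an axis to every parallel line. Third, we show by examples that a stationary point need not exist when the targets are stable, and that the two-variable unimodality conjectured in \cite{WC} is false in general.

Section~\ref{Sec:Formulation} sets up the problem and Section~\ref{Sec:Prelim} proves the two lemmas. The theorems and examples are in Section~\ref{Sec:Solving}, and Section~\ref{Sec:Conclusion} concludes.

\section{Problem Formulation}
\label{Sec:Formulation}
We recall the part of the model in \cite{WC} that the theorems involve.

\paragraph{\textbf{Graph Topology}}
The targets form a finite set $\mathcal{V}$. An agent at target $i$ can move to any $j$ in a neighbor set $\Ni\subseteq\mathcal{V}\setminus\{i\}$, and the trip takes a time $\rho_{ij}>0$. Neighbors covered by other agents are left out of $\Ni$. We write $\Nb\triangleq\Ni\cup\{i\}$.

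\paragraph{\textbf{Covariance Dynamics}}
Target $k$ is \emph{active} ($\eta_k=1$) while an agent observes it and \emph{inactive} ($\eta_k=0$) otherwise. Its mode switches finitely often in any bounded period. The error covariance $\Omega_k$ of its Kalman-Bucy filter is continuous and obeys
\begin{equation}\label{Eq:Riccati}
\dot{\Omega}_k=f_k^{\eta_k}(\Omega_k),\qquad
f_k^{\eta}(x)\triangleq 2A_kx+Q_k-\eta G_kx^2,
\end{equation}
with constants $A_k\in\mathbb{R}$ and $Q_k,G_k>0$. The concave parabola $f_k^1$ is positive at $0$, so it has exactly one positive root $\Omega_{k,ss}$. Let $\bar{\Omega}_{k,ss}$ be the positive root $-Q_k/(2A_k)$ of $f_k^0$ if $A_k<0$, and $\infty$ otherwise. Then
\begin{equation}\label{Eq:Interval}
I_k\triangleq(\Omega_{k,ss},\bar{\Omega}_{k,ss})
=\{x>0: f_k^1(x)<0<f_k^0(x)\}.
\end{equation}

\begin{assumption}\label{As:Initial}
$\Omega_k(0)\in I_k$ for every $k\in\mathcal{V}$.
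\end{assumption}

This is \cite[Assumption~1]{WC}, except that $A_k=0$ is now also allowed.

\paragraph{\textbf{The RHCPs}}
At time $t$, an agent at target $i$ plans to remain there for a time $u_i$, travel to $j\in\Ni$, and dwell at $j$ for a time $u_j$. The remaining targets in $\Nb$ are inactive during this plan, whose length is $w=u_i+\rho_{ij}+u_j$. The \emph{active} and \emph{inactive contributions} of the plan are
\begin{equation}\label{Eq:Contributions}
\begin{aligned}
a&\triangleq\sum_{k\in\Nb}\int_t^{t+w}\eta_k\Omega_k\,d\tau,\\
b&\triangleq\sum_{k\in\Nb}\int_t^{t+w}(1-\eta_k)\Omega_k\,d\tau.
\end{aligned}
\end{equation}
Given $j$ and a horizon bound $H\geq\rho_{ij}$, \textbf{RHCP1} minimizes
\begin{equation}\label{Eq:Objective}
\bar{J}_i(u_i,u_j)\triangleq-\frac{a}{a+b}
\end{equation}
over $\mathbb{U}\triangleq\{(u_i,u_j):u_i,u_j\geq0,\ w\leq H\}$. \textbf{RHCP2}, solved at departure, is the same problem with $u_i=0$. Its objective is denoted by $\bar{J}_i(u_j)\triangleq\bar{J}_i(0,u_j)$.

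\paragraph{\textbf{Unimodality}}
A differentiable function $J$ on $[0,\infty)$ is \emph{unimodal}, with \emph{turning point} $\hat{u}\in[0,\infty]$, if $J'(u)<0$ for $u<\hat{u}$ and $J'(u)>0$ for $u>\hat{u}$. On any feasible interval $[0,L]$, such a function has exactly one local minimizer, $\min\{\hat{u},L\}$, and this minimizer is global. Remark~\ref{Rm:Stable} shows that the value $\hat{u}=\infty$ has to be admitted for \cite[Th.~1]{WC} to be true.

\section{Preliminary Results}
\label{Sec:Prelim}
The first lemma holds for any schedule of visits. In particular, it applies to the actual schedule up to time $t$ followed by any plan.

\begin{lemma}\label{Lm:Signs}
Under Assumption~\ref{As:Initial}, $\Omega_k$ stays in $I_k$. Hence $\Omega_k>0$, with $\dot{\Omega}_k<0$ while target $k$ is active and $\dot{\Omega}_k>0$ while it is inactive.
\end{lemma}

\emph{Proof: }
It suffices to consider one period of constant mode that starts in $I_k$. By \eqref{Eq:Interval}, $\Omega_k$ can leave $I_k$ only through the lower end if the mode is active, and only through the upper end if it is inactive. If that end is finite, it is an equilibrium of the mode, so by uniqueness of solutions it is not reached in finite time. If it is infinite, it is not reached either, because the inactive equation is linear. The signs now follow from \eqref{Eq:Interval}.
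\hfill $\blacksquare$

\begin{lemma}\label{Lm:Ratio}
Let $a,b\in C^2[0,\infty)$ satisfy $a\geq0$, $b>0$ and $a''<0\leq b''$. Then $J=-a/(a+b)$ is unimodal.
\end{lemma}

\emph{Proof: }
Let $W\triangleq ab'-a'b$. Then
\begin{equation}\label{Eq:W}
J'=\frac{W}{(a+b)^2},\qquad W'=ab''-a''b>0.
\end{equation}
Thus $J'$ has the sign of a strictly increasing function.
\hfill $\blacksquare$

\section{Unimodality of the Receding Horizon Control Problems}
\label{Sec:Solving}

\subsection{The Objective of \textbf{RHCP2}}
We can now prove the main theorem of \cite{WC}.

\begin{theorem}\label{Th:RHCP2}
Under Assumption~\ref{As:Initial}, $\bar{J}_i(u_j)$ is unimodal. Its turning point is positive, and it is finite if $A_k\geq0$ for some $k\in\Nb\setminus\{j\}$.
\end{theorem}

\emph{Proof: }
In \eqref{Eq:Contributions}, $a\geq0$ and $b>0$, since the covariances and $\rho_{ij}$ are positive. Increasing $u_j$ only prolongs the last stage of the plan, in which $j$ alone is active. Differentiating the integrals twice with respect to their upper limit and using Lemma~\ref{Lm:Signs} therefore gives
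\begin{equation}\label{Eq:Second}
a''=\dot{\Omega}_j(t+w)<0,\quad
b''=\sum_{k\in\Nb\setminus\{j\}}\dot{\Omega}_k(t+w)>0.
\end{equation}
By Lemma~\ref{Lm:Ratio}, $\bar{J}_i(u_j)$ is unimodal.

It remains to locate the turning point. Since $a(0)=0$ and $a'=\Omega_j(t+w)>0$, we have $W(0)<0$, so $\hat{u}>0$. If $A_k\geq0$ for some $k\in\Nb\setminus\{j\}$, then $b''\geq Q_k$ by \eqref{Eq:Riccati} and \eqref{Eq:Second}. Hence $W'\geq Q_k\,a(1)>0$ on $[1,\infty)$, so $W$ becomes positive and $\hat{u}<\infty$.
\hfill $\blacksquare$

\paragraph*{\textbf{The Optimal Dwell-Time}}
By Theorem~\ref{Th:RHCP2}, the solution of \textbf{RHCP2} for the neighbor $j$ is $u_j^*=\min\{\hat{u},H-\rho_{ij}\}$. A finite $\hat{u}$ is the only stationary point of $\bar{J}_i(u_j)$, and the equation $W=0$ that determines it reads
\[
\frac{\Omega_j(t+w)}{\sum_{k\in\Nb}\Omega_k(t+w)}=\frac{a}{a+b}.
\]
In words, the planned visit ends when the current share of the observed target in the local covariance has fallen to the accumulated active share. This is the departure rule of Charnov's marginal value theorem \cite{Charnov}, with accumulated covariance in place of time.

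\begin{remark}\label{Rm:Stable}
The proof in \cite{WC} also asserts that a stationary point always exists. It relies on the claim in \cite[Lemma~4]{WC} that $\bar{J}_i(u_j)$ approaches its limit at infinity from below. Both claims can fail in the one case where Theorem~\ref{Th:RHCP2} does not give a finite turning point, that is, when $A_k<0$ for all $k\in\Nb\setminus\{j\}$.

Take $\Ni=\{j\}$, $\rho_{ij}=1$ and $(A_k,Q_k,G_k)=(-\frac12,2,1)$ for both targets, with any initial covariances in $I_k=(1,2)$. Then $a'$ and $b'$ take values in $(1,2)$, where
\[
f_k^1(x)=-(x+2)(x-1)\leq-3(x-1),\quad f_k^0(x)=2-x.
\]
Hence $a'\leq1+e^{-3u_j}$ and $b'\geq2-e^{-u_j}$. Since $a(0)=0$ and $b(0)\geq2$, we get $a\leq u_j+\frac13$ and $b\geq2u_j+1$. Thus $W\leq2a-b\leq-\frac13$ for all $u_j\geq0$. The objective is strictly decreasing, and $u_j^*=H-\rho_{ij}$ however large $H$ is.
\end{remark}

\subsection{The Objective of \textbf{RHCP1}}
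The next result contains \cite[Th.~2]{WC}, which treats the lines $u_i=0$ and $u_j=0$.

\begin{theorem}\label{Th:RHCP1}
Under Assumption~\ref{As:Initial}, (i) the function $u_j\mapsto\bar{J}_i(u_i,u_j)$ is unimodal for each fixed $u_i\geq0$, and (ii) the function $u_i\mapsto\bar{J}_i(u_i,0)$ is unimodal.
\end{theorem}

\emph{Proof: }
In both cases $a\geq0$ and $b>0$, so by Lemma~\ref{Lm:Ratio} it suffices to check the second derivatives. For (i), the derivation of \eqref{Eq:Second} is valid for any fixed $u_i$.

For (ii), let $x(u_i)\triangleq\Omega_i(t+u_i)$ be the covariance of target $i$ at departure. Then $a'=x$ and $a''=x'=f_i^1(x)<0$. The parabola $f_i^1$ has negative slope to the right of its larger root $\Omega_{i,ss}$, so $x''=(f_i^1)'(x)\,x'>0$. During the trip, $\Omega_i$ follows a linear equation with initial value $x$. Its integral over the trip is therefore $\alpha x+\beta$, where $\alpha=\int_0^{\rho_{ij}}e^{2A_is}ds>0$ and $\beta$ do not depend on $u_i$. All targets in $\Ni$ are inactive throughout the plan. Hence, by Lemma~\ref{Lm:Signs},
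\[
b''=\alpha x''+\sum_{k\in\Ni}\dot{\Omega}_k(t+w)>0,
\]
as required.
\hfill $\blacksquare$

The last step in the proof of Theorem~\ref{Th:RHCP2} applies here too. The turning point is finite if $A_k\geq0$ for some $k\in\Nb\setminus\{j\}$ in case (i), or for some $k\in\Ni$ in case (ii).

\paragraph*{\textbf{Both Dwell-Times Together}}
It is conjectured in \cite[Sec.~V-B]{WC} that $\bar{J}_i(u_i,u_j)$ is unimodal as a function of two variables. The following example, which is not needed for the theorems above, shows that this is not so.

\begin{proposition}\label{Pr:Joint}
There is a two-target instance of \textbf{RHCP1}, with $A_i,A_j>0$ and Assumption~\ref{As:Initial} satisfied, in which $\bar{J}_i$ has a local minimizer on $\mathbb{U}$ that is not global.
\end{proposition}

\emph{Proof: }
Let $\Ni=\{j\}$, $t=0$, $\rho_{ij}=\rho=10^{-3}$, $H=20$, $\Omega_i(0)=2$, $\Omega_j(0)=1$ and
\[
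A_i=A_j=Q_i=Q_j=\epsilon,\qquad G_i=1,\qquad G_j=4\epsilon.
\]
Assumption~\ref{As:Initial} holds for $0<\epsilon<\frac45$, because $f_i^1(2)=5\epsilon-4$ and $f_j^1(1)=-\epsilon$. The objective is a strictly decreasing function of $r_\epsilon\triangleq a/b$, so we study the maximizers of $r_\epsilon$.

At $\epsilon=0$, we have $\Omega_j\equiv1$, while $\Omega_i(\tau)=2/(1+2\tau)$ until the departure and $\Omega_i$ is constant afterwards. Thus
\[
r_0(u_i,u_j)=\frac{\log(1+2u_i)+u_j}{u_i+\rho+2(\rho+u_j)/(1+2u_i)}.
\]
Let $K\triangleq\mathbb{U}\cap\{u_i\leq\frac12\}$. On $K$ the denominator exceeds $u_i+u_j$. Hence $r_0\leq2$ on $K$, and $r_0\leq2\log2<1.4$ on the edge $u_i=\frac12$. On the other hand,
\[
r_0(0.1,0)>\frac{0.18}{0.103}>1.7,\quad
r_0(4.5,15)>\frac{17}{7.6}>2.2,
\]
and both of these points are feasible.

Solutions of \eqref{Eq:Riccati} depend continuously on parameters and initial values, $\mathbb{U}$ is compact, and $b\geq\rho$ at $\epsilon=0$. We can therefore fix $\epsilon\in(0,\frac45)$ such that $|r_\epsilon-r_0|<0.1$ on $\mathbb{U}$. The maximum of $r_\epsilon$ over $K$ then lies between $1.6$ and $2.1$. It is not attained on the edge $u_i=\frac12$, where $r_\epsilon<1.5$, so it is a local maximum on $\mathbb{U}$. It is not global, since $r_\epsilon(4.5,15)>2.1$.
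\hfill $\blacksquare$

\section{Conclusion}
\label{Sec:Conclusion}
For scalar targets whose covariances start between their two steady-state values, observed covariances fall and unobserved ones rise. This fact and one application of the quotient rule prove the main unimodality theorem of \cite{WC}, with no closed-form expression for the objective. Local search thus finds the optimal dwell-time in \textbf{RHCP2}, whereas in \textbf{RHCP1} it can stop at a non-global minimizer. The unimodality argument for \textbf{RHCP2} uses scalar states only through Lemma~\ref{Lm:Signs}. A natural next step is to find conditions under which the traces of matrix covariances have the same monotonicity along arbitrary schedules.

\end{document}
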